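# On the Archimedean generators with a given diagonal: Identification and application to confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Bernardino and Rullière express the generator of a strict $d$-dimensional Archimedean copula through real-order iterates of its diagonal $\delta$. Those iterates are themselves defined from the generator. We study what the integer iterates alone determine. We give an explicit formula for all strict convex generators with a prescribed diagonal. In dimension two, this yields necessary and sufficient conditions for the existence, and for the uniqueness, of a strict Archimedean copula with that diagonal. In every dimension, under a growth condition satisfied by all $(d+1)$-monotone generators, we prove that $\delta$ determines the copula if and only if its Lipschitz constant equals $d$. Under the same condition we find the size of the set of Archimedean copulas with diagonal $\delta$, up to constant factors. The growth condition cannot be dropped. For generators that are $C^3$ up to the origin, with positive second derivative there, we also obtain a functional limit theorem at rate $\sqrt{n/\ln n}$ and asymptotically exact confidence bands on compact intervals.

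**Keywords:** Archimedean copulas, self-nested diagonal, Frank's condition, Schröder's equation, confidence bands.

## 1 Introduction

### 1.1 Basic notions

Fix $d\ge2$. A *generator* is a continuous, strictly decreasing bijection $\phi:[0,\infty)\to(0,1]$, so all our generators are strict. By McNeil and Nešlehová (2009), the function
$$C_\phi(u_1,\dots,u_d)=\phi\big(\phi^{-1}(u_1)+\dots+\phi^{-1}(u_d)\big)$$
is a copula if and only if $\phi$ is *$d$-monotone*. This means that $(-1)^k\phi^{(k)}\ge0$ on $(0,\infty)$ for $k\le d-2$, and that $(-1)^{d-2}\phi^{(d-2)}$ is non-increasing and convex. For $d=2$ it is just convexity. Two generators give the same $C_\phi$ exactly when they differ by a linear change of argument. They are then called *equivalent*.

The diagonal of $\phi$ is $\delta(u)=\phi(d\,\phi^{-1}(u))$. It is positive on $(0,1]$, so no non-strict Archimedean copula shares it. Its iterates $\delta_k$, $k\in\mathbb Z$, are the *discrete self-nested diagonals*.

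Di Bernardino and Rullière (2013) extend this family by setting $\delta_r=\phi(d^r\phi^{-1})$ for real $r$. Their main result (Propositions 3.1 and 3.2, Corollary 3.2) states that if $\phi(t_0)=y_0$, then
$$\phi(t)=\delta_{\ln(t/t_0)/\ln d}(y_0).\tag{1}$$
They give a similar expression for the transformation $T=\phi\circ\phi_0^{-1}$ of an initial generator $\phi_0$.

### 1.2 Some open points

Formula (1) leaves three problems.

**i) The reconstruction problem.** For non-integer $r$, the function $\delta_r$ is defined through $\phi$. Computing it from the $\delta_k$ requires a "perfect interpolation function", which is unknown in general. All Archimedean t-norms with a given diagonal are described in Alsina et al. (2006, Theorem 3.8.2), and Bauza-Llompart et al. (2026) treat other curves. These descriptions do not tell which solutions are copulas.

Theorem 3.1 below expresses all convex generators with diagonal $\delta$ through the $\delta_k$, $k\in\mathbb Z$. An explicit number $\kappa(\delta)$ governs the answer: such a generator exists if and only if $\delta$ is regular (Definition 3.1) and $\kappa(\delta)\ge0$. It is unique up to equivalence if and only if $\kappa(\delta)=0$. This settles the problem for strict bivariate copulas.

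**ii) The uniqueness problem.** Sungur and Yang (1996) asserted that the diagonal determines an Archimedean copula. This is true under *Frank's condition* $\delta'(1^-)=d$ (Frank (1996), Wysocki (2012), Erdely et al. (2014)). Bivariate counterexamples without that condition are given by Alsina et al. (2006, Section 3.8) and Segers (2011). Recent work on dependent censoring likewise pairs a sufficient boundary condition with a log-periodic counterexample (Tedesco (2026), Jimenez and Laverny (2026)). The corresponding question for the Kendall distribution function is treated by Genest et al. (2011) and Dietrich (2026). For the diagonal, we know of no earlier necessary and sufficient condition.

Our main result, Theorem 3.2, provides one in every dimension for generators that satisfy a growth condition. These include all completely monotone generators, and more generally all $(d+1)$-monotone ones. For them, the diagonal determines the copula among $d$-dimensional Archimedean copulas if and only if $\sup\delta'=d$. The theorem also gives the exact order of the remaining indeterminacy.

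**iii) The estimation problem.** The confidence bands of Di Bernardino and Rullière (2013, Proposition 4.1) assume a perfect interpolation function and involve constants that are left undetermined. For generators that are $C^3$ on $[0,\infty)$ with $\phi''(0)>0$, we give a limit theorem and computable bands that use only the empirical diagonal.

Three ideas are borrowed. Log-periodic perturbations come from the counterexamples cited above. Using convexity to select a solution of Schröder's equation is classical (Kuczma et al. (1990)). The estimator is the empirical version of the Koenigs-type limit formula behind Frank's condition.

### 1.3 Organization of the paper

Section 2 gives admissibility conditions and a distance between generators. Section 3 contains the new expressions and the uniqueness criterion. Section 4 deals with estimation.

Derivatives are right derivatives wherever ordinary ones may fail to exist. An upright $\mathrm d$ denotes a differential or a Stieltjes measure. In Sections 2 and 3, the symbol $\lesssim$ hides a constant depending only on $d$ and, when it is present, on the constant $K$ of Definition 2.1.

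## 2 Properties of generators

### 2.1 Admissibility and growth conditions

Let $\phi$ be $d$-monotone. Then $\mu=(-1)^d\,\mathrm d\phi^{(d-1)}$ is a positive measure, and Williamson's representation (McNeil and Nešlehová (2009)) gives
$$(-1)^k\phi^{(k)}(t)=\int_{(t,\infty)}\frac{(s-t)^{d-1-k}}{(d-1-k)!}\,\mu(\mathrm ds),\qquad 0\le k\le d-1.\tag{2}$$
The probability measure $s^{d-1}\mu(\mathrm ds)/(d-1)!$ is the radial law of $C_\phi$.

**Definition 2.1 (Growth condition).** *A $d$-monotone generator satisfies $(B_K)$, where $K\ge1$, if $\mu$ has a density $g$ with $g(s)\le Kg(t)$ whenever $0<t\le s\le2t$. We then put*
$$\varepsilon(\phi)=\inf_{t>0}\frac{t^{d-1}g(t)}{|\phi'(t)|}.$$

Under $(B_K)$, the density $g$ is locally bounded, and it is positive because $\phi$ is strict. Every $(d+1)$-monotone generator satisfies $(B_1)$, since $g$ is then non-increasing.

Write $w_k(t)=t^k|\phi^{(k)}(t)|$ for $1\le k<d$ and $w_d(t)=t^dg(t)$. Thus $\varepsilon(\phi)=\inf w_d/w_1$.

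**Lemma 2.1 (Intermediate derivatives).** *Assume $(B_K)$. For each $M\ge2$ there is $c_M=c_M(d,K)$ such that*
$$w_k\lesssim c_Mw_d+\frac{w_1}{M}\quad(2\le k\le d-1),\qquad 1-\frac{\phi'(d^2t)}{\phi'(t)}\lesssim c_M\frac{w_d(t)}{w_1(t)}+\frac1M.\tag{3}$$

**Proof:** Split the integral (2) at $s=Mt$. On $(t,Mt]$ we have $g(s)\le K^{\lceil\log_2M\rceil}g(t)$. For $s>Mt$ we have
$$(s-t)^{d-1-k}\le(s-t)^{d-2}\big((M-1)t\big)^{1-k},$$
and we use (2) with $k=1$. This proves the first bound.

For $d\ge3$, the function $\phi''$ is non-increasing, so $|\phi'(t)|-|\phi'(d^2t)|\le d^2t\phi''(t)$. The second bound then follows from the first. For $d=2$, use $\int_t^{4t}g\le3K^2tg(t)$. □

### 2.2 Generators sharing a diagonal

If $\phi$ is convex, then $L_\phi=-\ln|(\phi^{-1})'|$ is non-decreasing and right-continuous on $(0,1)$. Differentiating Schröder's equation $\phi^{-1}\circ\delta_k=d^k\phi^{-1}$ gives
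$$L_\phi-L_\phi\circ\delta_k=\ln(d^k/\delta_k'),\qquad k\in\mathbb Z.\tag{4}$$
The Lipschitz constant of the diagonal is
$$\operatorname{Lip}\delta=\sup_{0<u<1}\delta'(u)=d\,\sup_{t>0}\frac{\phi'(d\,t)}{\phi'(t)}\in[1,d].\tag{5}$$
A generator $\psi=\phi\circ h$ has the same diagonal as $\phi$ if and only if
$$h(d\,t)=d\,h(t),\qquad t>0.\tag{6}$$

**Definition 2.2 (Indeterminacy of a generator).** *For convex generators $\phi$ and $\psi=\phi\circ h$, let*
$$D(\phi,\psi)=\sup(L_\phi-L_\psi)-\inf(L_\phi-L_\psi)=\ln\frac{\sup h'}{\inf h'}.$$
*For $d$-monotone $\phi$, let $\Delta(\phi)$ be the supremum of $D(\phi,\psi)$ over all $d$-monotone $\psi$ with the same diagonal as $\phi$.*

The quantity $D$ is symmetric, satisfies the triangle inequality, and vanishes exactly on equivalent pairs. Hence $\Delta(\phi)=0$ means that $C_\phi$ is the only $d$-dimensional Archimedean copula with its diagonal. The competitors $\psi$ are not required to satisfy any growth condition.

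## 3 Discrete self-nested diagonals

### 3.1 Definition and properties

Let $\delta$ be any increasing homeomorphism of $[0,1]$ with $\delta(u)<u$ on $(0,1)$. Fix $a\in(0,1)$ and let $I=(\delta(a),a]$. The intervals $\delta_k(I)$, $k\in\mathbb Z$, partition $(0,1)$.

For a measure $\sigma$ on $(0,1)$, write $\delta^*\sigma(E)=\sigma(\delta(E))$. Call $\sigma$ *invariant* if $\delta^*\sigma=\sigma$. Every measure on $I$ has exactly one invariant extension.

**Definition 3.1 (Defect of a diagonal).** *We call $\delta$ regular if, on $(0,1)$, it is a primitive of a positive right-continuous function $\delta'$ whose logarithm has locally bounded variation. All the $\delta_k$ then have this property. We set*
$$\Lambda_k=-\mathrm d\ln\delta_k',\qquad\Lambda=\sup_{k\in\mathbb Z}\Lambda_k,\qquad\kappa(\delta)=\ln\frac d{\delta'(a)}-\Lambda(I)\in[-\infty,\infty).$$

Here $\Lambda$ is the least measure, possibly infinite, that dominates every $\Lambda_k$. It is positive because $\Lambda_0=0$. If $\delta$ is $C^2$, its density is $\sup_k(-\delta_k''/\delta_k')$.

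The chain rule gives $\Lambda_{k+1}=\delta^*\Lambda_k+\Lambda_1$. Taking the supremum over $k$, we obtain
$$\Lambda=\delta^*\Lambda+\Lambda_1.\tag{7}$$

### 3.2 Expressions of generators and transformations

**Theorem 3.1 (All convex generators with a given diagonal).** *The function $\delta$ is the diagonal of a convex generator if and only if it is regular and $\kappa(\delta)\ge0$. In that case:*

*(i) Up to equivalence, these generators correspond one-to-one to the positive invariant measures $\nu$ with $\nu(I)=\kappa(\delta)$, through*
$$\phi^{-1}(u)=\int_u^1e^{-L(v)}\,\mathrm dv,\qquad\mathrm dL=\Lambda+\nu.\tag{8}$$

*(ii) For each such $\phi$, the maximum of $D(\phi,\psi)$ over convex generators $\psi$ with diagonal $\delta$ equals $\kappa(\delta)$. In particular, $\kappa(\delta)$ does not depend on $a$.*

**Proof:** Let $\phi$ be convex with diagonal $\delta$, and put $\lambda=\mathrm dL_\phi\ge0$. The function $\delta$ is locally Lipschitz, and (4) shows that it is regular. Equation (4) also gives
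$$\lambda(I)=\ln(d/\delta'(a)),\qquad\lambda=\delta_k^*\lambda+\Lambda_k\ge\Lambda_k .$$
Hence $\nu=\lambda-\Lambda$ is positive. It is invariant by (7), and $\nu(I)=\kappa(\delta)$. This proves necessity and (8).

Conversely, let $\delta$ be regular with $\kappa(\delta)\ge0$, and let $\nu$ be as in (i). The measure $\Lambda$ is finite on $I$, hence locally finite by (7). Let $L$ be a right-continuous primitive of $\Lambda+\nu$. By (7), the function $L-L\circ\delta+\ln\delta'$ has zero Stieltjes measure. It is therefore constant, and its value at $a$ is $\ln d$.

Put $f(u)=c+\int_u^ae^{-L}$. This function is convex and strictly decreasing, and $(f\circ\delta)'=d\,f'$. Since $d\ne1$, we can choose $c$ so that $f\circ\delta=d\,f$. Then $f(\delta_k(a))=d^kf(a)$. Letting $k\to-\infty$ gives $f(1^-)=0$, so $f(a)>0$. Letting $k\to\infty$ gives $f(0^+)=\infty$. Thus $f^{-1}$ is a convex generator with diagonal $\delta$ that satisfies (8). Adding a constant to $L$ corresponds exactly to equivalence. This proves sufficiency and (i).

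Let $\phi,\psi$ correspond to $\nu,\tilde\nu$. By (4), the function $L_\phi-L_\psi$ is unchanged by composition with $\delta$. Its increment over $(x,y]\subset I$ is $\nu((x,y])-\tilde\nu((x,y])$, which is at most $\kappa(\delta)$ in absolute value. Hence $D(\phi,\psi)\le\kappa(\delta)$. Equality holds when $\tilde\nu|_I$ is concentrated at a point that is not an atom of $\nu$. □

**Corollary 3.1 (Generator and transformation without interpolation).** *Let $\phi$ be any $d$-monotone generator. Then*
$$\Delta(\phi)\le\kappa(\delta)\le\ln\frac d{\operatorname{Lip}\delta},\tag{9}$$
*and $\Delta(\phi)=\kappa(\delta)$ if $d=2$.*

*Suppose that $\kappa(\delta)=0$, and let $G(u)=\int_u^1e^{-L}$, where $L$ is a primitive of $\Lambda$. The generator with $\phi(t_0)=y_0$, and the transformation of $C_{\phi_0}$ into $C_\phi$ with $T(x_0)=y_0$, are given by*
$$\phi^{-1}(u)=t_0\frac{G(u)}{G(y_0)},\qquad T^{-1}(u)=\phi_0\Big(\phi_0^{-1}(x_0)\frac{G(u)}{G(y_0)}\Big).\tag{10}$$

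**Proof:** A $d$-monotone generator is convex, and the converse holds for $d=2$. Since $\Lambda\ge0$, we have $\kappa(\delta)\le\ln(d/\delta'(a))$ for every $a$. Theorem 3.1(ii) then gives (9) and the equality for $d=2$. Formula (10) is (8) with $\nu=0$, because $T\circ\phi_0$ is a generator of $C_\phi$. □

**Example 1 (Gumbel diagonal).** Let $\delta(u)=u^\beta$ with $\beta=d^{1/\theta}$ and $\theta\ge1$. Then $-\delta_k''/\delta_k'=(1-\beta^k)/u$. Hence $\Lambda=\mathrm du/u$ and $\kappa(\delta)=(1-1/\theta)\ln d$. For $d=2$, formula (8) lists every Archimedean copula that shares this diagonal.

### 3.3 Uniqueness in any dimension

For $d\ge3$, a convex generator need not define a copula. We have to study the nonlinear constraint that $\phi\circ h$ be $d$-monotone. We use Faà di Bruno's formula
$$(\phi\circ h)^{(j)}=\sum_{k=1}^j\phi^{(k)}(h)\,B_{j,k}.\tag{11}$$
Each monomial of $B_{j,k}$ is a product of $k$ derivatives of $h$ whose orders add up to $j$. In particular $B_{j,1}=h^{(j)}$ and $B_{j,j}=(h')^j$. For $k<j$, every monomial contains a derivative of order at least two.

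**Lemma 3.1 (Rigidity on one interval).** *There is $\eta_0=\eta_0(d)\in(0,1/2]$ with the following property. If $\phi$ is any $d$-monotone generator and $\eta=1-\phi'(d^2t_0)/\phi'(t_0)\le\eta_0$ for some $t_0>0$, then*
$$\Delta(\phi)\lesssim\frac{t_0^{d-2}\,\mu((d\,t_0,d^2t_0])}{|\phi'(t_0)|}.$$

**Proof:** By rescaling we may take $t_0=1$. Put $J=(d,d^2]$. For $d=2$, (5) and (9) give
$$\Delta(\phi)\le\ln\frac{\phi'(2)}{\phi'(4)}\le\frac{\mu(J)}{|\phi'(4)|}\le\frac{2\mu(J)}{|\phi'(1)|}.$$

Let $d\ge3$, and let $\psi=\phi\circ h$ be $d$-monotone with the same diagonal. Replacing $\psi$ by an equivalent generator, we may assume $h(1)=1$. By (6), $h$ then fixes $d$ and $d^2$. Divide $\phi$, $\psi$ and $\mu$ by $|\phi'(1)|$. This changes neither $h$ nor $d$-monotonicity.

*Step 1: preliminary bounds.* Since $h'(d^2)=h'(1)$, we have $\psi'(d^2)/\psi'(1)=1-\eta$. So $h'=\psi'/\phi'(h)$ varies by a factor of at most $4$ on $[1,d^2]$. Its mean there is $1$, so $1/4\le h'\le4$. Consequently $\phi'$ and $\psi'$ each vary by at most $4\eta$ on $[1,d^2]$.

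For $\chi\in\{\phi,\psi\}$ and $2\le k\le d-1$, monotonicity gives
$$s\,|\chi^{(k)}(t)|\le|\chi^{(k-1)}(t-s)|-|\chi^{(k-1)}(t)|,\qquad 0<s<t.$$
Applying this repeatedly with $s=1/d$, we obtain
$$|\phi^{(k)}|+|\psi^{(k)}|\lesssim\eta\quad\text{on }J,\qquad2\le k\le d-1.\tag{12}$$

The function $h=\phi^{-1}\circ\psi$ is $C^{d-2}$. Solving (11) for $h^{(j)}$ shows that $h^{(d-2)}$ is locally Lipschitz, and that $h^{(d-1)}$ is right-continuous with locally bounded variation. By (12) and induction on $j$, it also shows that
$$N:=\max_{2\le j\le d-1}\sup_J|h^{(j)}|\lesssim1.$$
Hence $|B_{d,k}|\lesssim N$ on $J$ for $2\le k\le d-1$.

*Step 2: a one-sided bound.* Differentiate (11), with $j=d-1$, in the sense of measures. The only possibly discontinuous factors are $h^{(d-1)}$ and $\phi^{(d-1)}(h)$, and each is multiplied by a locally Lipschitz function. With $\sigma=(-1)^{d-1}\mathrm dh^{(d-1)}$, we get
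$$0\le(-1)^d\,\mathrm d\psi^{(d-1)}=|\phi'(h)|\,\sigma+(h')^{d-1}h^*\mu+(-1)^d\sum_{k=2}^{d-1}\phi^{(k)}(h)B_{d,k}\,\mathrm dt.$$
We have $h(J)=J$ and $|\phi'|\ge1/2$ on $J$. By (12), the negative part of $\sigma$ therefore satisfies
$$\sigma^-(J)\lesssim\mu(J)+\eta N.\tag{13}$$

*Step 3: periodicity.* By (6), the function $P_j(t)=t^{j-1}h^{(j)}(t)$ is invariant under $t\mapsto d\,t$. Integrating $\mathrm dP_j$ over $J$ gives
$$0=(j-1)\int_JP_j\,\frac{\mathrm dt}t+\int_Jt^{j-1}\,\mathrm dh^{(j)},\qquad1\le j\le d-1.$$
For $j\le d-2$, the last integral is $\int_JP_{j+1}\,\mathrm dt/t$. Starting from $j=1$, we obtain
$$\int_JP_j\,\frac{\mathrm dt}t=0\quad(2\le j\le d-1),\qquad\int_Jt^{d-2}\,\sigma(\mathrm dt)=0.$$
The last identity gives $|\sigma|(J)\lesssim\sigma^-(J)$. The others show that $\sup_J|h^{(j)}|$ is at most the variation of $h^{(j)}$ on $J$. Descending from $j=d-1$ to $j=2$, we find $N\lesssim|\sigma|(J)$.

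Together with (13), this gives $N\lesssim\mu(J)+\eta N$. Hence $N\lesssim\mu(J)$ if $\eta_0$ is small enough. Finally, $J$ is a full period of $h'$, so $D(\phi,\psi)\lesssim\sup_J|h''|\le N$. □

We can now prove the main result.

**Theorem 3.2 (Exact criterion and size of the indeterminacy).** *Let $d\ge2$, and let $\phi$ be a $d$-monotone generator satisfying $(B_K)$, for instance a $(d+1)$-monotone generator. There are constants $c_1,c_2>0$, depending only on $d$ and $K$, such that*
$$c_1\min\{\varepsilon(\phi),1\}\le\Delta(\phi)\le c_2\min\{\varepsilon(\phi),1\}.\tag{14}$$
*Moreover, the following statements are equivalent:*

*(a) $C_\phi$ is the only $d$-dimensional Archimedean copula with diagonal $\delta$;*

*(b) $\operatorname{Lip}\delta=d$;*

*(c) $\varepsilon(\phi)=0$.*

*If they hold, the generator is given by (10). If they fail, an infinite-dimensional family of $d$-dimensional Archimedean copulas has diagonal $\delta$.*

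**Proof:** *Upper bound.* In (3), choose first $M$ and then $\varepsilon_0=\varepsilon_0(d,K)\in(0,1)$ so that $w_d(t_0)/w_1(t_0)<\varepsilon_0$ implies the hypothesis of Lemma 3.1. By $(B_K)$, we have $\mu((d\,t_0,d^2t_0])\lesssim t_0g(t_0)$. The lemma then gives $\Delta(\phi)\lesssim w_d(t_0)/w_1(t_0)$ for every such $t_0$. This proves the upper bound when $\varepsilon(\phi)<\varepsilon_0$. Otherwise it follows from $\Delta(\phi)\le\ln d$, which holds by (5) and (9).

*Lower bound.* Suppose that $\varepsilon_1=\min\{\varepsilon(\phi),1\}>0$. Then $w_1\le w_d/\varepsilon_1$, and (3) with $M=2$ gives
$$w_k\lesssim w_d/\varepsilon_1,\qquad1\le k\le d-1.$$
Let $p$ be a smooth function of period $\ln d$ with $p(0)=0$ and $|p^{(j)}|\le1$ for $0\le j\le d$. Put
$$h(t)=t\big(1+\eta\,p(\ln t)\big),\qquad\psi=\phi\circ h.$$
Then (6) holds. For small $\eta>0$, both $h'$ and $h(t)/t$ lie in $[1/2,2]$, and $|t^{j-1}h^{(j)}|\lesssim\eta$ for $2\le j\le d$. Hence $|B_{d,k}|\lesssim\eta\,t^{k-d}$ for $k<d$.

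Since $g$ is locally bounded, $\psi^{(d-1)}$ is locally Lipschitz and (11) holds almost everywhere for $j=d$. So there are constants $c,c'>0$, depending only on $d$ and $K$, such that
$$t^d(-1)^d\psi^{(d)}(t)\ge w_d(h(t))\,\big(c-c'\eta/\varepsilon_1\big)\quad\text{a.e.}$$
Take $\eta$ to be a sufficiently small multiple of $\varepsilon_1$, so that the right side is non-negative. By (2) and (11), $\psi^{(j)}(t)\to0$ as $t\to\infty$ for $j\le d-1$. Integrating successively from infinity shows that $\psi$ is $d$-monotone.

For one fixed non-constant $p$, the function $p+p'$ is non-constant. Since $h'=1+\eta\,(p+p')(\ln t)$, we get $D(\phi,\psi)\gtrsim\eta$. This proves the lower bound. All these functions $h$ fix the point $1$, so different choices of $p$ give non-equivalent generators. They form the announced family.

*Equivalences.* The lower bound gives (a)⇒(c). Under (c), letting $M\to\infty$ in (3) shows that $\sup_t\phi'(d^2t)/\phi'(t)=1$. This implies (b), by (5) and the monotonicity of $\phi'$. Under (b), inequality (9) gives $\Delta(\phi)=\kappa(\delta)=0$. This yields (a) and (10). □

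**Corollary 3.2 (Necessity of Frank's condition).** *Assume $(B_K)$, and assume that $\delta'$ has limits at $0$ and at $1$. Then $\delta$ determines $C_\phi$ among $d$-dimensional Archimedean copulas if and only if $\delta'(1^-)=d$. In particular, no Gumbel or Joe copula with $\theta>1$ is determined by its diagonal, in any dimension.*

**Proof:** Since $g>0$, the function $\delta'$ is continuous and smaller than $d$ on $(0,1)$. Also $\delta'(0^+)\le1$, because $\delta(u)\le u$. So (b) holds exactly when $\delta'(1^-)=d$. The two named families have completely monotone generators, with $\delta'(0^+)=0$ and $\delta'(1^-)=d^{1/\theta}$. □

**Example 2 (Uniqueness with upper tail dependence).** Condition (b) is strictly weaker than Frank's condition, even for completely monotone generators. Let $s_j=4^{j^2}$ and
$$\phi(t)=\tfrac12e^{-\sqrt t}+\sum_{j\ge1}2^{-j-1}e^{-t/s_j}.$$
On $[s_j/j,\,d\,s_j/j]$ the $j$-th term dominates the derivative, and $|\phi'|=(1+o(1))\,2^{-j-1}/s_j$. So $\operatorname{Lip}\delta=d$, and the diagonal determines the copula. However, $1-\phi(t)\sim\sqrt t/2$ at the origin. Thus $\delta'(1^-)=\sqrt d$, and the bivariate upper tail dependence coefficient is $2-\sqrt2$.

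**Example 3 (The growth condition cannot be dropped).** In every dimension, (a) can hold without (b).

For $d\ge3$, let $\mu$ have density proportional to $s^{1/2-d}\mathbf 1_{s<1}+e^{-s}\mathbf 1_{s>M}$, with $M>d^2$. The ratio $\phi'(d\,t)/\phi'(t)$ is continuous and smaller than $1$. It tends to $d^{-1/2}$ at the origin and to $0$ at infinity. Hence $\operatorname{Lip}\delta<d$. On the other hand, $\mu((d,d^2])=0$, and (2) gives
$$\phi'(d^2)/\phi'(1)\ge\big((M-d^2)/(M-1)\big)^{d-2}.$$
For large $M$, Lemma 3.1 yields $\Delta(\phi)=0$.

For $d=2$, let $|\phi'|$ be a constant multiple of the step function equal to $\min\{3^{-k/4},3^{-k}\}$ on $[3^{k/2},3^{(k+1)/2})$, $k\in\mathbb Z$. Every interval $(t,2t]$ contains a jump, so $\operatorname{Lip}\delta\le2\cdot3^{-1/4}$. The invariant measure $\nu\le\mathrm dL_\phi$ is carried by the points $\phi(3^{k/2})$. No two of these lie on one orbit of $\delta$. Hence $\nu=0$ and $\Delta(\phi)=0$.

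## 4 Non-parametric estimation

### 4.1 An estimator without interpolation function

Let $X_1,\dots,X_n$ be i.i.d. with continuous margins and copula $C_\phi$.

**Assumption 4.1 (Smoothness at the origin).** *The generator is $C^3$ on $[0,\infty)$. It is normalized by $\phi'(0)=-1$, and $\gamma=\phi''(0)>0$.*

This covers independence and the Clayton, Frank and Ali-Mikhail-Haq families with positive parameter. Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. Define
$$\widehat\delta(u)=\frac1n\sum_{i=1}^n\mathbf 1\{\max_jR_{ij}\le nu\},\qquad m=\Big\lfloor\frac{\ln n}{2\ln d}\Big\rfloor,\qquad\widehat\phi(t)=\widehat\delta_m(1-t\,d^{-m}),$$
where $0\le t\le d^m$ and $\widehat\delta_m$ is the $m$-fold iterate of $\widehat\delta$. We measure the error by $E_n(t)=\ln\big(\phi^{-1}(\widehat\phi(t))/t\big)$.

**Theorem 4.1 (Limit law).** *Under Assumption 4.1, for every $A>1$,*
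$$\sqrt{n/m}\;E_n\rightsquigarrow\sqrt\gamma\,Z\quad\text{in }\ell^\infty([1/A,A]).$$
*Here $Z$ is a continuous centred Gaussian process on $(0,\infty)$ with $Z(d\,t)=Z(t)$ and*
$$\mathbb E\,Z(s)Z(t)=\frac12\Big(\frac st+\frac t{d\,s}\Big),\qquad s\le t\le d\,s.$$

**Proof:** We use two facts about the uniform empirical process $\alpha_n$. First, by O'Reilly (1974),
$$\sup_{0<s<1}|\alpha_n(s)|/s^\beta=O_P(1),\qquad0\le\beta<1/2.\tag{15}$$
Second, by Csörgő et al. (1986), there are Brownian bridges $\mathbb B_n$ on a suitable probability space such that, for each $\lambda>0$,
$$\sup_{\lambda/n\le s\le1-\lambda/n}\frac{|\alpha_n(s)-\mathbb B_n(s)|}{(s(1-s))^{3/8}}=O_P(n^{-1/8}).\tag{16}$$

Write $f=\phi^{-1}$. Choose $\rho>0$ so that $f(1-p)\in[n^{-1/2}/(2A),2A]$ implies $p\in\mathcal P_n:=[\rho n^{-1/2},1-\rho]$. All $O$ and $O_P$ terms below are uniform in $p\in\mathcal P_n$, $t\in[1/A,A]$ and $k\le m$.

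*Step 1: reduction to joint exceedances.* Let $V_{ij}$ be one minus the probability integral transform of $X_{ij}$. Let $F_r$ be the distribution function of the $r$-th smallest coordinate of $V_i$, and $F_{r,n}$ its empirical version. Each $F_r$ is continuous. Put $H=\sum_{r\ge2}F_r$ and $H_n=\sum_{r\ge2}F_{r,n}$. Since $\sum_rF_r(p)=d\,p$, we have
$$\delta(1-p)=1-d\,p+H(p).\tag{17}$$

Let $x=f(1-p)$. Two given coordinates are both at most $p$ with probability $1-2\phi(x)+\phi(2x)=\gamma p^2+O(p^3)$. For three coordinates, the probability is $1-3\phi(x)+3\phi(2x)-\phi(3x)=O(p^3)$. Put $b=\gamma\,d(d-1)/2$. Bonferroni's inequalities give
$$F_2(p)=bp^2e^{O(p)},\qquad F_r(p)=O(p^3)\quad(r\ge3).$$
Also, $H'(p)=d\,\big(1-\phi'(d\,x)/\phi'(x)\big)=O(p)$.

Let $l=\lceil np\rceil$, and let $Q_j$ be the $l$-th smallest of $V_{1j},\dots,V_{nj}$. Put $N_i=\#\{j:V_{ij}\le Q_j\}$. Then $\sum_iN_i=d\,l$, and $\widehat\delta(1-p)$ is the proportion of indices $i$ with $N_i=0$. Therefore
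$$\widehat\delta(1-p)=1-\frac{d\,l}n+\frac1n\sum_i(N_i-1)^+.$$
With $Q^-=\min_jQ_j$ and $Q^+=\max_jQ_j$, it follows that
$$H_n(Q^-)-H(p)-d/n\le(\widehat\delta-\delta)(1-p)\le H_n(Q^+)-H(p).\tag{18}$$

*Step 2: Gaussian approximation.* By (15), $|Q_j-p|\le1/n+O_P(n^{-1/2})Q_j^{1/4}$. Since $p\ge\rho n^{-1/2}$, this forces $Q_j\le2p$ throughout $\mathcal P_n$, with probability tending to one. Hence
$$Q^\pm-p=O_P(n^{-1/2}p^{1/4}),\qquad Q^\pm/p=1+O_P(n^{-1/8}).$$
Thus $H(Q^\pm)-H(p)=O_P(n^{-1/2}p^{5/4})$. The same bound holds for $(F_{r,n}-F_r)(Q^\pm)$ when $r\ge3$, by (15) with $\beta=5/12$.

For $r=2$ we apply (16). Write $\mathbb B_n(s)=W(s)-sW(1)$ with $W$ a Brownian motion, and set
$$Y(x)=\frac{W(be^{2x})}{\sqrt b\,e^x}.$$
This is a stationary Gaussian process with covariance $e^{-|x-y|}$. Define $\theta^\pm$ by $F_2(Q^\pm)=bp^2e^{2\theta^\pm}$, so that $\theta^\pm=O(p)+O_P(n^{-1/8})$. By (18), the quantity $\sqrt n\,(\widehat\delta-\delta)(1-p)/p$ lies between two expressions of the form
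$$\sqrt b\,e^{\theta^\pm}Y(\ln p+\theta^\pm)+O_P\big(p^{1/4}+(np^2)^{-1/8}\big).\tag{19}$$
By stationarity, the supremum of $|Y|$ over an interval of length $O(m)$ is $O_P(m)$. In particular,
$$(\widehat\delta-\delta)(1-p)=O_P(mn^{-1/2}p).\tag{20}$$

*Step 3: iteration.* Put $\xi(u)=\ln f(\widehat\delta(u))-\ln f(\delta(u))$. We have $1-\delta(1-p)=d\,p\,e^{O(p)}$. We also have $-(f'/f)(1-x)=e^{O(x)}/x$ for $x$ bounded away from $1$. The mean value theorem and (20) give
$$\xi(1-p)=-\frac{(\widehat\delta-\delta)(1-p)}{d\,p}\;e^{O(p)+O_P(mn^{-1/2})}=O_P(mn^{-1/2}).\tag{21}$$

Let $\tau_k=t\,d^{k-m}$, $u_0=1-\tau_0$ and $u_{k+1}=\widehat\delta(u_k)$. Since $f\circ\delta=d\,f$ and $n^{-1/2}\le d^{-m}<d\,n^{-1/2}$,
$$\ln\frac{f(u_k)}{\tau_k}=O(n^{-1/2})+\sum_{j<k}\xi(u_j).\tag{22}$$
By (21), $m\sup_{p\in\mathcal P_n}|\xi(1-p)|\to0$ in probability. So, with probability tending to one, induction on $k$ in (22) keeps $f(u_k)/\tau_k$ in $[1/2,2]$ and $1-u_k$ in $\mathcal P_n$, for all $k\le m$ and all $t$. It then gives
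$$\ln(1-u_k)=\ln\tau_k+O(\tau_k)+O_P(m^2n^{-1/2}).$$

Let $M_k$ be the $1/3$-Hölder norm of $Y$, including its supremum norm, on an interval of fixed large length centred at $(k-m)\ln d$. The $M_k$ have a common finite mean. Substituting $p=1-u_k$ in (19) and (21), we obtain
$$\Big|\sqrt n\,\xi(u_k)+\frac{\sqrt b}d\,Y(\ln\tau_k)\Big|\le O_P(1)\Big\{(1+M_k)\big(\tau_k^{1/4}+n^{-1/24}\big)+(n\tau_k^2)^{-1/8}\Big\}.$$
Take the supremum of the braces over $t$ and sum over $k<m$. The result has bounded mean, since the two series in $\tau_k$ are geometric and $mn^{-1/24}\to0$. By (22),
$$\sqrt n\,E_n(t)=-\frac{\sqrt b}d\sum_{k=0}^{m-1}Y(\ln\tau_k)+O_P(1).$$

*Step 4: the limit.* After division by $\sqrt m$, the leading term is a centred Gaussian process. For $x=\ln(t/s)\in[0,\ln d]$, its covariance converges to
$$\frac b{d^2}\sum_{j\in\mathbb Z}e^{-|x+j\ln d|}=\frac b{d^2}\cdot\frac{d\,e^{-x}+e^x}{d-1}=\frac\gamma2\Big(\frac st+\frac t{d\,s}\Big).$$
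For other $x$ the limit is the same series, which has period $\ln d$. The variance of an increment over a logarithmic distance $z$ is at most a constant times
$$\sum_{j\in\mathbb Z}\big|2e^{-|j\ln d|}-e^{-|j\ln d+z|}-e^{-|j\ln d-z|}\big|=O(|z|),$$
uniformly in $m$. Kolmogorov's criterion gives tightness and continuity of the limit. □

### 4.2 Confidence bands

The law of $Z$ depends only on $d$. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{1\le t\le d}|Z(t)|$, where $0<\alpha<1$. With $p_n=n^{-1/4}$, set
$$\widehat\gamma=\frac{2\big(\widehat\delta(1-p_n)-1+d\,p_n\big)^+}{d(d-1)p_n^2},\qquad r_n=q_\alpha\sqrt{\widehat\gamma\,m/n}.$$

**Corollary 4.1 (Asymptotically exact bands).** *Under Assumption 4.1, for every $A\ge\sqrt d$,*
$$\mathbb P\Big[\widehat\phi(te^{r_n})\le\phi(t)\le\widehat\phi(te^{-r_n})\ \text{ for all }t\in[1/A,A]\Big]\longrightarrow1-\alpha.$$

**Proof:** By (17), (20) and $H(p)\sim bp^2$, we have $\widehat\gamma\to\gamma$ in probability. The event says that $E_n(te^{r_n})\ge-r_n$ and $E_n(te^{-r_n})\le r_n$ on $[1/A,A]$. This interval contains a full period of $Z$. Apply Theorem 4.1 on a larger interval, using $r_n\to0$ and the continuity of $Z$. The conclusion follows because $\sup|Z|$ has a continuous distribution function (Tsirelson (1975)). □

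## Conclusions

The integer iterates of the diagonal describe every strict convex generator compatible with it. This solves the existence and uniqueness problems for strict bivariate Archimedean copulas. In any dimension, $\operatorname{Lip}\delta=d$ is always sufficient for uniqueness. It is also necessary under the growth condition $(B_K)$.

For $d\ge3$ without $(B_K)$, we have only sufficient conditions for uniqueness, namely Corollary 3.1 and Lemma 3.1. We have not characterized the diagonals of $d$-monotone generators for $d\ge3$, nor uniqueness within the smaller class of completely monotone generators. We do not claim that the rate in Theorem 4.1 is optimal.
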